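# Minimax Estimation of Self-Affine Functions and Their Fractal Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wang (1997) showed that wavelet shrinkage retains the fractal dimension of a noisy function in the limit, and asked how self-affinity affects the rate. We study the minimax form of this question in Gaussian white noise, for fractal interpolation functions generated by an unknown, possibly nonlinear, iterated function system. The maps of the system have $s$ derivatives. The oscillation of the function on intervals of length $t$ lies between multiples of $t^\beta$ and $t^\alpha$, where $0<\alpha<\beta<1$, and the constants defining the class are known. For $s\ge 8/\{\alpha(1-\beta)\}$ we construct an estimate with $L^2$ error of order $n^{-s\alpha/(2s\alpha+1)}$ whose own graph has box dimension within order $n^{-(s+\Delta-2)/(2s)}$ of the true dimension $\Delta$. Both rates are optimal when the bound defining the class is large enough. For affine systems the dimension is recovered at rate $n^{-1/2}$. The proof shows that on these classes the dimension has a first order expansion as a function of the graph, although the graph does not determine the system.

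*Keywords*: FRACTAL DIMENSION; FRACTAL INTERPOLATION; MINIMAX RATE; RIGIDITY; SELF-AFFINITY.

*Running Title*: Self-Affine Function Estimation.

## 1 Introduction

An estimate of a rough curve should be close to the curve, and it should be as rough as the curve. In general the first property says nothing about the second, because an arbitrarily small perturbation can change the dimension of a graph. Wang (1997) proved, under a condition linking dimension to wavelet coefficients, that the thresholded coefficients at suitable levels determine the dimension consistently. In his simulations a self-affine function gave better results than a function without that property. He asked for the rate of convergence and for the effect of self-affinity on it.

Optimal rates are known in two other settings. If only a Hölder exponent $\alpha$ is given, the best $L^2$ error from $n$ observations has order $n^{-\alpha/(2\alpha+1)}$, which wavelet shrinkage attains up to a logarithm (Donoho, Johnstone, Kerkyacharian and Picard 1995). Gloter and Hoffmann (2010) found the corresponding rates for multifractal classes. If the curve is a fractional Brownian motion with index $H$, its dimension $2-H$ can be estimated at rate $n^{-1/(4H+2)}$ and no faster (Gloter and Hoffmann 2007; Szymanski 2024).

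The standard deterministic model of self-affinity is the fractal interpolation function (Barnsley 1986; Bedford 1989), whose graph is a union of distorted copies of itself. Methods that fit such copies to data have a long history (Mazel and Hayes 1992; Arneodo, Bacry and Muzy 1994; Ghazel, Freeman and Vrscay 2003). We know of no minimax theory for them.

This paper gives one, in white noise. The number of copies, their positions and their distortions are unknown. We assume known bounds on the contractions and on $s$ derivatives of the maps, and upper and lower Hölder conditions with exponents $\alpha<\beta<1$. When $s\ge8/\{\alpha(1-\beta)\}$ and the class is large enough, the minimax errors for the function and for its dimension $\Delta$ are
$$n^{-s\alpha/(2s\alpha+1)}\qquad\text{and}\qquad n^{-(s+\Delta-2)/(2s)}.$$
A single estimate attains both. Both exponents tend to $1/2$ as $s$ grows, although the functions are nowhere Lipschitz.

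The main difficulty is that one graph can be generated by several systems. Dimension is known to depend smoothly on the *system* (Ruelle 1982), but two nearby *graphs* may come from systems that are far apart and have different numbers of maps. Exact coincidence of attractors has been studied by Feng and Wang (2009), Elekes, Keleti and Máthé (2010) and Barnsley and Vince (2013). Closest to our argument is Lemma 2.2 of Ren and Shen (2021), which shows that a non-Lipschitz Weierstrass-type function and a short translate cannot differ by a function with small second derivative. We need a version of this principle for approximate and nonlinear symmetries. From it we build one expanding map shared by all systems that generate a given graph, and use that map to linearize the dimension.

Section 2 defines the class and Section 3 proves the rigidity results. The expansion of the dimension is in Section 4 and the estimate is in Section 5. Two examples in Section 6 give the lower bounds, and Section 7 discusses the limits of the results.

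## 2 Fractal Dimension of Self-Affine Functions

Intervals are closed, nondegenerate subintervals of $[0,1]$. Write $|J|$ for the length of $J$, $osc(f,J)=\sup_Jf-\inf_Jf$, and $\|\cdot\|$ for the norm of $L^2[0,1]$. For a nonconstant continuous $f$ let
$$V_f(t)=\int_0^1osc(f,[x-t,x+t]\cap[0,1])\,dx .$$
The box dimension of the graph is
$$\Delta(f)=2-H(f),\qquad H(f)=\lim_{t\to0}\frac{\log V_f(t)}{\log t},\tag{1}$$
when the limit exists (Tricot 1995, chapter 12).

Fix $0<\alpha<\beta<1$, an integer $s\ge2$ and $L\ge2$. Let $\|h\|_{(s)}$ be the largest of the supremum norms of $h,\dots,h^{(s-1)}$ and the Lipschitz constant of $h^{(s-1)}$. A *system* is a family $S=(u_i,\lambda_i,g_i)_{i=1}^m$ of functions on $[0,1]$ with $u_1(0)=0$, $u_i(1)=u_{i+1}(0)$, $u_m(1)=1$ and
$$L^{-1}\le u_i',\ |\lambda_i|\le1-L^{-1},\qquad\|u_i\|_{(s)},\ \|\lambda_i\|_{(s)},\ \|g_i\|_{(s)}\le L.\tag{2}$$
Thus $m\le L$. The system *generates* the continuous function $f$ if
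$$f\circ u_i=\lambda_if+g_i,\qquad i=1,\dots,m.\tag{3}$$
Let $\mathcal S$ be the set of systems that generate a function with
$$L^{-1}|J|^\beta\le osc(f,J)\le L|J|^\alpha\qquad\text{for every interval }J,\tag{4}$$
and let $\mathcal F$ be the set of these functions. Let $\mathcal A\subset\mathcal F$ consist of those generated by an *affine* system, meaning that $u_i,g_i$ are affine and $\lambda_i$ is constant. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $\alpha,\beta,s,L$ unless we say otherwise.

By (3), $\|f\|_\infty\le L^2$. Suppose $S,\tilde S\in\mathcal S$ have the same $m$ and their components differ uniformly by at most $r\le1$. Then (3) and (4) give $(\tilde f-f)\circ\tilde u_i=\tilde\lambda_i(\tilde f-f)+O(r^\alpha)$, so
$$\|\tilde f-f\|_\infty\lesssim r^\alpha.\tag{5}$$
By the Arzelà–Ascoli theorem, $\mathcal S$ and $\mathcal F$ are compact for uniform convergence.

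For a word $v=i_1\cdots i_k$, possibly empty, put $u_v=u_{i_1}\circ\cdots\circ u_{i_k}$, and call $I_v=u_v[0,1]$ a *cylinder*. Let $v_j=i_{j+1}\cdots i_k$. Iterating (3) gives $f\circ u_v=\lambda_vf+g_v$, where
$$\lambda_v=\prod_{j=1}^k\lambda_{i_j}\circ u_{v_j},\qquad g_v=\sum_{j=1}^k\{(\lambda_{i_1\cdots i_{j-1}}\circ u_{i_j})\,g_{i_j}\}\circ u_{v_j}.$$
Put $a_v=|\lambda_v(0)|$, also written $a_I$ for $I=I_v$. For $0<t<1$, the maximal cylinders of length at most $t$ form a partition $\Sigma_t$ of $[0,1]$.

The following facts are essentially due to Bedford (1989). We prove them because we need uniform constants.

**Lemma 1** *Uniformly over $S\in\mathcal S$ and all words $v$,*
$$u_v'\asymp|I_v|,\quad|\lambda_v|\asymp a_v,\quad\|u_v'\|_{(s-1)}\lesssim|I_v|,\quad\|\lambda_v\|_{(s)}+\|g_v'\|_{(s-1)}\lesssim a_v.\tag{6}$$
*Also $|I_v|^\beta\lesssim a_v\lesssim|I_v|^\alpha$, and*
$$a_v(|J|/|I_v|)^\beta\lesssim osc(f,J)\lesssim a_v(|J|/|I_v|)^\alpha\qquad\text{for }J\subset I_v.\tag{7}$$
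*The limit $H=H(f)$ exists and lies in $[\alpha,\beta]$, and $V_f(t)\asymp t^H$ for $0<t<1$. There is a nonatomic probability measure $\mu$ with*
$$\mu(u_vE)=\int_E|\lambda_v|(u_v')^{1-H}\,d\mu\tag{8}$$
*for Borel sets $E$, and $\mu(J)\lesssim osc(f,J)\,|J|^{1-H}$ for all intervals $J$.*

*Proof.* We have $\log u_v'=\sum_j(\log u_{i_j}')\circ u_{v_j}$ and $u_{v_j}'\le(1-L^{-1})^{k-j}$. So $\log u_v'$ has a bounded derivative and $u_v'\asymp|I_v|$. In particular the members of $\Sigma_t$ have length $\asymp t$.

Suppose that the derivatives of orders $1,\dots,p$ of every $u_w$ are $O(|I_w|)$, where $p<s$. By the chain rule and the same geometric sum, those of $\log u_v'$ are bounded, and hence $u_v^{(p+1)}=O(|I_v|)$. This proves the bounds on $u_v$ by induction. The sum for $\log|\lambda_v|$ then gives the bounds on $\lambda_v$.

Let $v$ be nonempty, let $x$ be the fixed point of $u_v$, and put $\rho=u_v'(x)$ and $\lambda=|\lambda_v(x)|$. The cylinders $J_k$ of the words $v$ repeated $k$ times shrink to $x$, and $|J_k|^{1/k}\to\rho$. Moreover
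$$osc(f,J_{k+1})\le\{\lambda+o(1)\}\,osc(f,J_k)+C_v|J_k| .$$
Hence $\limsup osc(f,J_k)^{1/k}\le\max(\lambda,\rho)$. Since $\rho^\beta>\rho$, condition (4) forces $\lambda\ge\rho^\beta$. Thus $a_v\gtrsim|I_v|^\beta$.

The derivatives of orders $1,\dots,s$ of the $j$th term of $g_v$ are therefore $O(a_v|I_{v_j}|/a_{v_j})=O(a_v|I_{v_j}|^{1-\beta})$. Summing over $j$ completes (6). It follows that, for every interval $J$,
$$c\,osc(f,J)-C|J|\le a_v^{-1}osc(f,u_vJ)\le C\{osc(f,J)+|J|\}.\tag{9}$$
With (4) this gives (7), the lower bound first for relatively short intervals and then for all intervals by inclusion. In particular $a_v\asymp osc(f,I_v)\lesssim|I_v|^\alpha$.

For a number $H$ let $\mathcal Lh=\sum_i|\lambda_i|(u_i')^{1-H}h\circ u_i$. By the Schauder–Tychonoff theorem, some probability measure $\mu$ is an eigenvector of $\mathcal L^*$. Its eigenvalue is $\lim_k(\sum_va_v|I_v|^{1-H})^{1/k}$, the sum being over words of length $k$. This limit is continuous in $H$, at most 1 for $H=\alpha$ and at least 1 for $H=\beta$. Choose $H\in[\alpha,\beta]$ to make it 1.

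A point lies in at most two cylinders of word length $k$, so its mass is at most $2(1-L^{-1})^k$. Thus $\mu$ has no atoms, and $\mathcal L^*\mu=\mu$ gives (8). Now $\mu(I)\asymp a_I|I|^{1-H}$ for cylinders, and
$$V_f(t)\asymp t\sum_{I\in\Sigma_t}a_I\asymp t^H .$$

Finally, decompose an interval $J\neq[0,1]$, apart from its endpoints, into the maximal cylinders that it contains. The parent of each contains an endpoint of $J$, so only boundedly many have length in any range $(t,2t]$. Summing $\mu(I)\lesssim osc(f,J)|I|^{1-H}$ gives the last claim. □

Condition (4) is mild. Suppose that a $C^s$ family with $0<u_i'<|\lambda_i|<1$ generates a function that is not Lipschitz. Then $|I_v|^\beta\lesssim a_v\lesssim|I_v|^\alpha$ for some $0<\alpha<\beta<1$, and the proof of (9) applies. One interval with large $osc(f,J)/|J|$ gives $osc(f,I_v)\asymp a_v$, and (4) follows for some $L$.

## 3 Wavelets and Rigidity

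We use wavelets adapted to $f$, which separate a smooth multiple of $f$ from a smooth trend. Let $\mathcal P$ be the space of polynomials of degree less than $s$.

**Lemma 2** *Let $I$ be a cylinder of a system in $\mathcal S$ generating $f$. Let $\Lambda$ be a linear functional on $\mathcal P$ with $|\Lambda q|\le M\sup_I|q|$. There is a smooth $\psi$, supported in the middle third of $I$, such that*
$$\int\psi\,(qf+p)=\Lambda q\quad(p,q\in\mathcal P),\qquad\|\psi\|_\infty+|I|\,\|\psi'\|_\infty\lesssim\frac M{a_I|I|}.\tag{10}$$

*Proof.* Let $x_I$ be the left endpoint of $I$, and put $F(y)=\{f(x_I+|I|y)-f(x_I)\}/a_I$. By (7), $F$ belongs to the compact set $\mathcal Z$ of continuous functions with $F(0)=0$ and $c|J|^\beta\le osc(F,J)\le C|J|^\alpha$ for all $J$.

No $F_0\in\mathcal Z$ is rational on an interval. So the $2s$ functions $y^k$ and $y^kF_0(y)$, $0\le k<s$, are linearly independent on $(1/3,2/3)$. Choose smooth functions supported there and biorthogonal to them. The matrix of pairings keeps a bounded inverse when $F_0$ is replaced by a nearby $F$, and finitely many such neighborhoods cover $\mathcal Z$. This solves the rescaled problem with $C^1$ norm $O(M)$. Scaling back gives (10). □

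When $\Lambda q$ is the value of $q$ at the midpoint of $I$, call $\psi$ the *basic wavelet* of $I$. It annihilates linear functions and has $\int\psi f=1$. Its primitive $\Psi$ is supported in the middle third of $I$, with $\int\Psi=0$ and $\|\Psi\|_\infty\lesssim1/a_I$. For $|d|\le|I|/3$, the function $\Psi(\cdot-d)-\Psi+d\psi$ is supported in $I$, has integral zero and is $O(d^2/(a_I|I|^2))$. Its integral against $f$ is therefore $O(d^2/|I|)$. Hence there is a constant $M_0$ such that, for small $\delta$, every $I\in\Sigma_{M_0\delta}$ has $|I|\ge3\delta$ and
$$\Big|\int\Psi(x)\{f(x+d)-f(x)\}\,dx\Big|\ge\delta/4\qquad\text{if }\delta/2\le|d|\le\delta.\tag{11}$$

Call a triple $(T,A,h)$ of functions on an interval $D$ *$B$-regular* if $T$ maps $D$ into $[0,1]$, each of $|D|$, $T'$ and $|A|$ is at least $1/B$, and each of the three functions has $\|\cdot\|_{(s)}\le B$. Its *defect* for $f$ is $\int_D|f\circ T-Af-h|$. On such an interval we have the Landau–Kolmogorov inequality
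$$\|G'\|_\infty\le C_B\|G\|_\infty^{1-1/s}\|G\|_{(s)}^{1/s}.\tag{12}$$

**Lemma 3** *For every $B$ there are $\delta_0>0$ and $C$ with the following property. Let two $B$-regular triples on the same interval have defects $\eta_1,\eta_2$ for some $f\in\mathcal F$. If $\delta=\|T_1-T_2\|_\infty\le\delta_0$, then $\delta^{\beta+1/s}\le C(\eta_1+\eta_2)$.*

*Proof.* Constants may depend on $B$, and $o(1)$ refers to $\delta\to0$, uniformly. Subtract $A_2/A_1$ times the first residual from the second, and compose with $T_1^{-1}$. We obtain a triple $(T,A,h)$, regular with a constant depending on $B$, on an interval $D$. It has $T=T_2\circ T_1^{-1}$ and $\sup_D|T(x)-x|=\delta$. Its residual $R=f\circ T-Af-h$ satisfies $\int_D|R|\lesssim\eta_1+\eta_2$. We may suppose that $\delta>0$ and $\int_D|R|\le\delta^\alpha$.

We first show that $A$ is close to 1. The function $G=(A-1)f+h$ equals $f\circ T-f-R$, so $\int_D|G|\lesssim\delta^\alpha$. Let $t=\delta^{\alpha/2}$. For $x\in D$, take the basic wavelet $\psi$ of some $I\in\Sigma_t$ that lies in $D$ within $2t$ of $x$. Then
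$$A(x)-1=\int\psi\,G+O(t/a_I)=O\{t^{-\beta}(\delta^\alpha/t+t)\}=o(1).$$

By (12), $\|T'-1\|_\infty\lesssim\delta^{1-1/s}$. So $|T(x)-x|\ge\delta/2$ on a subinterval of $D$ of length $\gtrsim\delta^{1/s}$. This subinterval contains $\gtrsim\delta^{1/s-1}$ members $I$ of $\Sigma_{M_0\delta}$. Fix one, and let $d$ be the value of $T(x)-x$ at its midpoint.

On the middle third of $I$ we have $T(x)=x+d+o(|I|)$, so $f(T(x))=f(x+d)+o(a_I)$ by (7). Also $osc(G,I)\lesssim\|A-1\|_\infty a_I+|I|=o(a_I)$. Since $R=f\circ T-f-G$ and $\int\Psi=0$, inequality (11) gives $|\int\Psi R|\ge\delta/4-o(\delta)$. Thus $\int_I|R|\gtrsim a_I\delta\gtrsim\delta^{1+\beta}$. Summing over $I$ proves the lemma. □

The next lemma says that all systems generating one function share an expanding Markov map. The transitions in its proof are analogous to the neighbor maps of Bandt and Graf (1992).

**Lemma 4** *Each $f\in\mathcal F$ is generated by only finitely many systems in $\mathcal S$. For any nonempty set $\mathcal B$ of them, there are a finite partition of $[0,1]$ into intervals $J$, called pieces, and maps $T^0_J:J\to[0,1]$ with the following properties.*

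*(a) $(T_J^0)'\ge3$, and $T_J^0(J)$ is a union of pieces.*

*(b) For each $J$ and each $S\in\mathcal B$, there are words $v,w$ of $S$ with $J\subset I_v$ and $T_J^0=u_w\circ u_v^{-1}$ on $J$.*

*(c) Each endpoint of $J$ is an endpoint of the cylinder $I_v$ in (b) for some $S\in\mathcal B$.*

*Proof.* Let $S,\tilde S\in\mathcal S$ be any systems generating $f$, and let $\kappa>0$. If $|I_v\cap\tilde I_w|\ge\kappa\max(|I_v|,|\tilde I_w|)$, call $\phi=\tilde u_w^{-1}\circ u_v$, with domain $u_v^{-1}(I_v\cap\tilde I_w)$, a *$\kappa$-transition*. We claim that there are finitely many $\kappa$-transitions in all.

We have $f\circ\phi=Af+h$, where
$$A=\frac{\lambda_v}{\tilde\lambda_w\circ\phi},\qquad h=\frac{g_v-\tilde g_w\circ\phi}{\tilde\lambda_w\circ\phi}.$$
By (7), both $a_v$ and $\tilde a_w$ are comparable to $osc(f,I_v\cap\tilde I_w)$, with constants depending on $\kappa$. So $A$, $1/A$ and $h=f\circ\phi-Af$ are bounded. By (6), $(\phi,A,h)$ is then $B$-regular for some $B=B(\kappa)$.

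Suppose there were infinitely many $\kappa$-transitions. By equicontinuity, two distinct ones $\phi_1,\phi_2$ would have almost the same domain and be arbitrarily close on the common part. By Lemma 3 they agree there. Now the left endpoint of the domain of a transition either is 0 or is mapped to 0. If the domain of $\phi_1$ began at a point $x$ strictly after that of $\phi_2$, then $\phi_2(x)=\phi_1(x)=0$. This is impossible because $\phi_2$ is nonnegative and strictly increasing. The right endpoints agree in the same way, so $\phi_1=\phi_2$. This contradiction proves the claim.

Each $u_i$ is a $(1/L)$-transition, with $w$ empty. Since $f$ is Lipschitz on no interval, $u_i$ determines $\lambda_i$ and $g_i$ in (3). This proves the first assertion.

Let $\mathcal E_t$ be the set of endpoints of the partitions $\Sigma_t$ of all systems in $\mathcal B$. Their cylinders have length at least $2c_0t$ for some $c_0>0$. Suppose $x<y$ belong to $\mathcal E_t$ and $y-x\le c_0t$. Then $y<1$, and there are cylinders $\tilde I_w$ and $I_v$ of these partitions that begin at $x$ and $y$. They define a $c_0$-transition with $0<\phi(0)\asymp(y-x)/t$. By the claim, $y-x\ge c_1t$, where $c_1>0$ does not depend on $t$.

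So the intervals $J$ between consecutive points of $\mathcal E_t$ have length comparable to $t$. Each is the intersection over $S\in\mathcal B$ of the cylinders $I_{v(S)}\in\Sigma_t$ that contain it. Define the *type* of $J$ to be the family of transitions between these cylinders, indexed by pairs from $\mathcal B$. By the claim, finitely many types occur as $t$ varies.

Suppose $J^*$, at scale $t^*$ and with words $w(S)$, has the same type as $J$. Equality of the domains of the transitions shows that $u_{w(S)}\circ u_{v(S)}^{-1}$ maps $J$ onto $J^*$. Equality of the transitions shows that this map does not depend on $S$. Its derivative is $\asymp t^*/t$.

Fix one representative $J^*$ of each type. Then fix $t$ smaller than all their scales, and so small that all these derivatives are at least 3. Take the intervals at scale $t$ as pieces, and map each onto the representative of its type. Since $\mathcal E_{t^*}\subset\mathcal E_t$, properties (a)–(c) hold. □

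## 4 Fractal Dimension of Nearby Functions

In this section and the next we assume that
$$s\ge\frac8{\alpha(1-\beta)}.\tag{13}$$

We use the following standard facts (Bowen 1975, chapter 1; Ruelle 1978, chapter 5; Parry and Pollicott 1990, chapters 2–4). Let $\Omega$ be an irreducible one-sided subshift of finite type, and let $0<\theta<1$. Let $var_k\varphi$ be the largest oscillation of $\varphi$ on a set $[\omega_0\cdots\omega_{k-1}]$ of sequences with given first $k$ symbols. Put $\|\varphi\|_\theta=\|\varphi\|_\infty+\sup_k\theta^{-k}var_k\varphi$, and let $\varphi_k$ be the sum of $\varphi$ along $k$ steps of the shift. The pressure is
$$P(\varphi)=\lim_kk^{-1}\log\sum\sup_{[\omega_0\cdots\omega_{k-1}]}e^{\varphi_k},$$
where the sum is over admissible words of length $k$. It is real analytic on the Banach space $\{\|\varphi\|_\theta<\infty\}$. Its derivative at $\varphi$ is a probability measure $\nu$ with
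$$\nu[\omega_0\cdots\omega_{k-1}]\asymp e^{\varphi_k(\omega)-kP(\varphi)},$$
where the constants depend only on $\Omega$, $\theta$ and a bound for $\|\varphi\|_\theta$. The periodic case reduces to the aperiodic case by taking a power of the shift.

**Theorem 1** *Assume (13). There is $C=C(\alpha,\beta,s,L)$ with the following property. For every $f\in\mathcal F$ and $0<\ell\le1$, with $H=H(f)$, there is a function $K=K_{f,\ell}$ such that $\|K\|_\infty\le C\ell^{-H}$ and*
$$\Big|\Delta(\tilde f)-\Delta(f)-\int K(\tilde f-f)\Big|\le C\ell^{s-H}\tag{14}$$
*for all $\tilde f\in\mathcal F$ with $\|\tilde f-f\|\le\ell^{s-1/\alpha}$. Consequently*
$$|\Delta(\tilde f)-\Delta(f)|\lesssim\|\tilde f-f\|^{1-H(f)/s}\qquad\text{for all }f,\tilde f\in\mathcal F.\tag{15}$$
*If $f$ and $\tilde f$ are restricted to $\mathcal A$, the same statements hold with $H$ replaced by $0$ in the exponents.*

*Proof.* Inequality (15) is trivial unless $0<\|\tilde f-f\|\le1$, and then it follows from (14) with $\ell^s=\|\tilde f-f\|$. For (14), put $\epsilon=\ell^{s-1/\alpha}$ and $\eta=\ell^{-3/2}\epsilon$. Condition (13) gives
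$$\epsilon^{1/(\beta+1/s)}\le\ell^{s+2},\qquad\epsilon^{2\alpha/(2\alpha+1)}\le\ell,\qquad\eta^{3/2}\le\ell^s\le\epsilon\le\eta.\tag{16}$$

*Step 1: localization.* Fix $f_0\in\mathcal F$. For each of the finitely many systems $S^0$ generating $f_0$, let $U(S^0)$ be its uniform neighborhood of radius $r$ in $\mathcal S$. We take $r$ small, and in particular make these sets disjoint. By compactness and (5), there is $r_1>0$ such that they contain every system whose function is within $2r_1$ of $f_0$ in $L^2$.

Finitely many of the balls $\|f-f_0\|<r_1$ cover $\mathcal F$. So we may restrict $f$ to one ball and let constants depend on $f_0$. We may also take $\ell$ small, since otherwise $K=0$ works.

Given $f$ and $\ell$, call a system *near* if its function is within $\epsilon$ of $f$ in $L^2$. Let $\mathcal B$ be the set of those $S^0$ for which $U(S^0)$ contains a near system, and apply Lemma 4 to $f_0$ and $\mathcal B$. There are finitely many possible sets $\mathcal B$, so $r$ and all constants can be chosen independently of $\mathcal B$.

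Let $S\in U(S^0)$ with $S^0\in\mathcal B$. Matching cylinders with the same word defines an increasing homeomorphism $\Pi$ of $[0,1]$ with $\Pi\circ u_i^0=u_i\circ\Pi$. This relation and (2) give $|\Pi(x)-x|\le Lr$. For a piece $J$, take the words $v,w$ that Lemma 4(b) gives for $S^0$, and define on $\Pi J$
$$T=u_w\circ u_v^{-1},\qquad A=(\lambda_w/\lambda_v)\circ u_v^{-1},\qquad h=(g_w-g_v\lambda_w/\lambda_v)\circ u_v^{-1}.$$
We omit $J$ from the notation. The triple is $B$-regular for a fixed $B$ and has zero defect for the function generated by $S$. Also $T\circ\Pi=\Pi\circ T_J^0$ on $J$. By (12), $T'\ge2$ if $r$ is small.

From now on $S$ is a fixed system generating $f$, and $\tilde S$ is any near system. It may belong to a different $U(S^0)$. Its objects carry a tilde, and $e=\tilde f-f$.

*Step 2: the horizontal maps almost agree.* For small $r$, the interval $D_J=\Pi J\cap\tilde\Pi J$ has length at least $|J|/2$, and $|T-\tilde T|\le\delta_0$ on it. The two triples on $D_J$ have defects $0$ and $O(\epsilon)$ for $f$. By Lemma 3 and (16),
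$$\delta:=\max_J\sup_{D_J}|\tilde T-T|\lesssim\ell^{s+2}.$$

For $x\in J$, some point $z\in D_J$ lies between $\Pi x$ and $\tilde\Pi x$. Both maps have derivative at least 2, and they differ by at most $\delta$ at $z$. Hence
$$2|\tilde\Pi x-\Pi x|-\delta\le|\tilde T(\tilde\Pi x)-T(\Pi x)|\le\|\tilde\Pi-\Pi\|_\infty .$$
Taking the supremum over $x$, and using (12) for the derivatives, we get
$$\|\tilde\Pi-\Pi\|_\infty\le\delta\lesssim\ell^{s+2},\qquad\sup_{D_J}|\tilde T'-T'|\lesssim\ell^s.\tag{17}$$

*Step 3: the change in the multipliers is almost linear in $e$.* Call the members of the partition $\Sigma_\ell$ of $S$ that lie in $\Pi J$ the *cells* of $J$. Extend the first and last cells to the ends of $\Pi J$, leave the others unchanged, and write $I^*$ for the interval obtained from $I$. Then $|I^*|\le2\ell$. By (17), the middle third of each cell lies in $D_J$.

On $D_J$ the two functional equations give
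$$(\tilde A-A)f+\tilde h-h=(e\circ T-Ae)+(\tilde f\circ\tilde T-\tilde f\circ T)-(\tilde A-A)e.$$
Integrate this identity against a wavelet $\psi$ given by Lemma 2 for a cell $I$ and a functional $\Lambda$ with bound $M$. Let $q_I\in\mathcal P$ be the Taylor polynomial of $\tilde A-A$ at the midpoint of $I$. Expanding $\tilde h-h$ as well, we see that the left side gives $\Lambda q_I+O(M\ell^s/a_I)$.

If $\Phi$ is a primitive of $\tilde f$, the middle term on the right gives
$$-\int(\psi/T')'\,(\Phi\circ\tilde T-\Phi\circ T)+\int\psi\,(\tilde f\circ\tilde T)(1-\tilde T'/T').$$
This is $O(M\ell^s/a_I)$ by (10) and (17). With $b=\max_J\sup_{D_J}|\tilde A-A|$, we obtain
$$\Lambda q_I=\int\psi\,(e\circ T-Ae)+O\Big\{\frac M{a_I}\Big(\ell^s+\frac b\ell\int_I|e|\Big)\Big\}.\tag{18}$$

Apply (18) with $\Lambda$ the evaluation at a point of $I^*$, so that $M\lesssim1$. We know that $b\lesssim1$ and $a_I\gtrsim\ell$. The Cauchy–Schwarz inequality gives $\sup_{I^*}|q_I|\lesssim\ell^{-3/2}\epsilon=\eta$. Hence $b\lesssim\eta$.

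*Step 4: the end cells.* We claim that every cell satisfies
$$\mu(I^*)\lesssim a_I\ell^{1-H},\tag{19}$$
where $\mu$ is the measure of $S$ in Lemma 1. By that lemma it suffices to show that $osc(f,I^*)\lesssim a_I$. This is clear if $I^*=I$.

Let $I$ be the first cell and $x$ the left endpoint of $J$. By Lemma 4(c) and the choice of $\mathcal B$, there is a near system $S^\dagger$ with a cylinder $I^\dagger$ that begins at $\Pi^\dagger x$ and has $3\ell\le|I^\dagger|\lesssim\ell$. By (17) applied to $S^\dagger$, this cylinder contains $I^*$ apart from an interval of length $O(\ell^{s+2})$. On that interval $f$ oscillates by $O(\ell)$.

The function $f^\dagger-f$ is Hölder with exponent $\alpha$ and has $L^2$ norm at most $\epsilon$. So $\|f^\dagger-f\|_\infty\lesssim\epsilon^{2\alpha/(2\alpha+1)}\le\ell$. Using (7) for $S^\dagger$,
$$osc(f,I^*)\lesssim osc(f^\dagger,I^\dagger)+\ell\lesssim osc(f^\dagger,I\cap I^\dagger)+\ell\lesssim a_I+\ell\lesssim a_I .$$
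The last cell is treated in the same way, and (19) follows.

*Step 5: two pressure equations on one space.* Draw an arrow from a piece $J$ to each piece contained in $T_J^0(J)$. Choose a closed communicating class $\mathcal C$ of this finite graph. Let $\Omega$ be the irreducible subshift of paths $\omega=(J_0,J_1,\dots)$ in $\mathcal C$. Each path is the itinerary of one point $x^0(\omega)\in J_0$ under the maps $T_J^0$. Put $x=\Pi x^0(\omega)$ and $\tilde x=\tilde\Pi x^0(\omega)$. Using the triple of $J_0$, define
$$\varphi(\omega)=-\log|A(x)|-(1-H)\log T'(x),$$
and define $\tilde\varphi$ likewise from $\tilde A$, $\tilde T$, $\tilde H$ and $\tilde x$. Since the maps expand by at least 2, both functions have bounded $\|\cdot\|_{1/2}$ norm.

By (8), $\mu(TE)=\int_E|A|(T')^{1-H}d\mu$ for $E\subset\Pi J$. A path $J_0\cdots J_k$ defines an interval $Z\subset\Pi J_0$ that is mapped onto $\Pi J_k$ in $k$ steps. Since $\mu(\Pi J_k)\asymp1$, we have $\mu(Z)\asymp e^{\varphi_k(\omega)}$ for every $\omega$ that begins with this path. As $\mathcal C$ is closed, these intervals partition $\bigcup_{J\in\mathcal C}\Pi J$ for every $k$. Thus $P(\varphi)=0$, and likewise $P(\tilde\varphi)=0$.

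Let $\nu$ be the derivative of $P$ at $\varphi$. Let $\nu_J$ be the image under $\omega\mapsto x$ of its restriction to $\{J_0=J\}$. Since $\nu[J_0\cdots J_k]\asymp\mu(Z)$, we have $\nu_J\le C\mu$.

Suppose $x\in I^*$ for a cell $I$ of $J_0$. Compare the values at $x$ and $\tilde x$ with those at a point of $D_{J_0}$ between them. By (17), $\tilde A(\tilde x)-A(x)=q_I(x)+O(\ell^s)$ and $\tilde T'(\tilde x)-T'(x)=O(\ell^s)$. Since $\eta^2\le\ell^s$,
$$(\tilde\varphi-\varphi)(\omega)=-\frac{q_I(x)}{A(x)}+(\tilde H-H)\log T'(x)+O(\ell^s).\tag{20}$$

Equality of the pressures implies $\inf(\tilde\varphi-\varphi)\le0\le\sup(\tilde\varphi-\varphi)$. As $\log T'\ge\log2$, it follows that $|\tilde H-H|\lesssim\eta$, and then $\|\tilde\varphi-\varphi\|_\infty\lesssim\eta$. So $var_k(\tilde\varphi-\varphi)\lesssim\min(\eta,2^{-k})$, which gives $\|\tilde\varphi-\varphi\|_\theta\lesssim\eta^{3/4}$ for $\theta=2^{-1/4}$.

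A closed ball for $\|\cdot\|_{1/2}$ is convex and is compact for $\|\cdot\|_\theta$. The second derivative of $P$ with respect to $\|\cdot\|_\theta$ is therefore bounded on it. By Taylor's formula,
$$\int(\tilde\varphi-\varphi)\,d\nu=O(\eta^{3/2})=O(\ell^s).\tag{21}$$

*Step 6: the function $K$.* Put $\chi=\int\log T'(x)\,d\nu\ge\log2$. For a cell $I$ of a piece $J\in\mathcal C$, put $\Lambda_Iq=\int_{I^*}(q/A)\,d\nu_J$. By (20) and (21),
$$(\tilde H-H)\chi=\sum_I\Lambda_Iq_I+O(\ell^s).$$
By (19), $\Lambda_I$ has bound $M\lesssim a_I\ell^{1-H}$. Its wavelet therefore satisfies $\|\psi_I\|_\infty\lesssim\ell^{-H}$. Define $K$ by
$$\int KG=-\chi^{-1}\sum_I\int\psi_I\,(G\circ T-AG),\qquad G\in L^2[0,1].$$
This definition does not involve $\tilde S$. The wavelets have disjoint supports and there are boundedly many pieces, so $\|K\|_\infty\lesssim\ell^{-H}$. Summing (18) over the $O(1/\ell)$ cells gives
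$$\Delta(\tilde f)-\Delta(f)=H-\tilde H=\int Ke+O\{\ell^{-H}(\ell^s+\eta\epsilon)\}.$$
By (16) this is (14).

If $f,\tilde f\in\mathcal A$, choose $S$ and $\tilde S$ affine. Then $\tilde A-A$ is constant and $\tilde h-h$ is affine on each $D_J$, so there is no Taylor remainder. In Step 6 use for each piece a single cylinder $I\subset\Pi J$ of length $\asymp1$, with $I^*=\Pi J$. Its wavelet is bounded in $C^1$, and the error in (18) becomes $O(\ell^s+\eta\epsilon)$. Thus $K$ is bounded and the error in (14) is $O(\ell^s)$. □

Inequality (15) says that within $\mathcal F$ a good approximation automatically preserves dimension. Applied directly to an estimate, it would lose a power of $n$, because $f$ cannot be estimated to accuracy $n^{-1/2}$. Expansion (14) removes this loss, since it holds on a ball much larger than $\ell^s$.

## 5 Fractal Dimension of the Estimate

We observe
$$dY(x)=f(x)\,dx+\sigma n^{-1/2}\,dW(x),\qquad x\in[0,1],\tag{22}$$
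where $W$ is a standard Brownian motion and $\sigma>0$ is known. Constants may now depend on $\sigma$. Put
$$\epsilon_n=n^{-s\alpha/(2s\alpha+1)},\qquad\ell=n^{-1/(2s)},\qquad r_n(H)=\ell^{s-H}=n^{-(s-H)/(2s)}.$$

A ball for $\|\cdot\|_{(s)}$ has uniform entropy $O(r^{-1/s})$ at radius $r$ (Kolmogorov and Tikhomirov 1961). By (5), $\mathcal F$ therefore contains an $\epsilon_n$-net for $\|\cdot\|$ with $N$ elements, where $\log N\lesssim\epsilon_n^{-1/(s\alpha)}=n\epsilon_n^2$.

By adding to $Y$, and subtracting from it, an independent copy of the noise, we get independent observations $Y_1,Y_2$ of the form (22) with $2\sigma^2$ in place of $\sigma^2$. The estimate has three steps. The second is a one-step correction on a split sample, as in Bickel (1982).

(I). Let $\bar f$ maximize $2\int g\,dY_1-\|g\|^2$ over the $\epsilon_n$-net.

(II). Take $K=K_{\bar f,\ell}$ from Theorem 1, and put $\bar\Delta=\Delta(\bar f)+\int K\,dY_2-\int K\bar f$.

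(III). Let $\hat f$ minimize
$$Q(g)=\frac{\|g-\bar f\|}{\epsilon_n}+\frac{|\Delta(g)-\bar\Delta|}{r_n\{H(\bar f)\}}$$
over a finite $n^{-1/2}$-net contained in $\mathcal F$.

**Theorem 2** *Under (13) and (22) we have, uniformly over $f\in\mathcal F$,*
$$E\|\hat f-f\|^2\lesssim n^{-2s\alpha/(2s\alpha+1)},\qquad E\{\Delta(\hat f)-\Delta(f)\}^2\lesssim n^{-\{s+\Delta(f)-2\}/s}.\tag{23}$$
*If the construction is carried out in $\mathcal A$, with $n^{-1/2}$ in place of $r_n$, then $E\{\Delta(\hat f)-\Delta(f)\}^2\lesssim n^{-1}$ uniformly over $f\in\mathcal A$.*

*Proof.* Both losses are bounded, so we may take $n$ large. Let $g_0$ be a point of the first net within $\epsilon_n$ of $f$, and suppose $\|g-f\|\ge t\ge3\epsilon_n$. For $g$ to do at least as well as $g_0$ in (I), a standard normal variable must be at least
$$\frac{\sqrt n\,(\|g-f\|^2-\|g_0-f\|^2)}{2\sqrt2\,\sigma\|g-g_0\|}\ge\frac{\sqrt n\,t}{3\sqrt2\,\sigma}.$$
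Hence
$$\Pr(\|\bar f-f\|\ge t)\le N\exp\{-nt^2/(36\sigma^2)\},\qquad t\ge3\epsilon_n,$$
and $E\|\bar f-f\|^2\lesssim\epsilon_n^2$.

For $t=\ell^{s-1/\alpha}$ we have $nt^2=n^{1/(s\alpha)}$, which has larger order than $n\epsilon_n^2$. So the event $G=\{\|\bar f-f\|\le\ell^{s-1/\alpha}\}$ fails with probability at most $\exp(-cn^{1/(s\alpha)})$, and its complement contributes negligibly to both risks.

Write $r_n=r_n\{H(f)\}$. On $G$, inequality (15) bounds $|H(\bar f)-H(f)|$ by a negative power of $n$. Thus $r_n\{H(\bar f)\}\asymp r_n$. Given $Y_1$, the variable $\bar\Delta-\Delta(f)$ is normal, with mean and variance
$$\Delta(\bar f)-\Delta(f)+\int K(f-\bar f)\qquad\text{and}\qquad2\sigma^2\|K\|^2/n .$$
On $G$, Theorem 1 applied at $\bar f$ shows that the mean is $O(r_n)$ and the variance is $O(r_n^2)$.

Let $g_1$ be a point of the second net within $n^{-1/2}$ of $f$. By (15), $|\Delta(g_1)-\Delta(f)|\lesssim r_n$. The bounds obtained so far give
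$$E\{Q(\hat f)^21_G\}\le E\{Q(g_1)^21_G\}\lesssim1.$$
On $G$ we have
$$\|\hat f-f\|\le\epsilon_nQ(\hat f)+\|\bar f-f\|,\qquad|\Delta(\hat f)-\Delta(f)|\lesssim r_nQ(\hat f)+|\bar\Delta-\Delta(f)|,$$
and (23) follows. For $\mathcal A$, use the last assertion of Theorem 1 in the same argument. □

In (23), $\Delta(\hat f)$ is the dimension (1) of the estimated graph itself, and not a slope over finitely many levels. Lemma 1 gives
$$\log\{V_{\hat f}(t)/V_f(t)\}=\{H(\hat f)-H(f)\}\log t+O(1).$$
So $\hat f$ reproduces the variation of $f$, within a factor bounded in probability, at all scales $\exp(-1/r_n)\le t<1$ simultaneously. The levels in Wang's theorem, which assumes no self-affinity, correspond to scales above $n^{-1/\{5-2\Delta(f)\}}$.

## 6 Examples

Two families built from the Weierstrass function show that neither rate in (23) can be improved.

**Theorem 3** *Let $s\ge2$, and let $L$ be large enough in terms of $\alpha,\beta,s$. In model (22), for all large $n$, every estimate $\check f$ satisfies*
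$$\sup_{f\in\mathcal F}E\|\check f-f\|^2\gtrsim n^{-2s\alpha/(2s\alpha+1)}.$$
*For each $H\in[\alpha,\beta]$, every estimate $\check\Delta$ satisfies*
$$\sup\big\{E(\check\Delta-\Delta(f))^2:\ f\in\mathcal F,\ |H(f)-H|\le1/\log n\big\}\gtrsim n^{-(s-H)/s}.$$
*Randomized estimates are allowed.*

*Proof.* Consider series
$$f(x)=\sum_{k\ge0}c_k\cos(2\pi2^kx),\qquad c_0=1,\quad2^{-\beta}\le c_{k+1}/c_k\le2^{-\alpha}.\tag{24}$$
Rescale a dyadic interval of length $2^{-j}$ to $[0,1]$. The terms with $k<j$ then sum to a function with Lipschitz constant $O(c_j)$, and the others sum to $O(c_j)$. So the oscillation is $O(c_j)$. The cosine coefficient of the rescaled function at frequency $2^p$ is $c_{j+p}+O(c_j2^{-p})$, and $c_{j+p}\ge2^{-p\beta}c_j$. A fixed large $p$ shows that the oscillation is also $\gtrsim c_j$. Thus (24) satisfies (4) with a constant depending only on $\alpha$ and $\beta$.

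Let $f_H$ be the series with $c_k=2^{-kH}$. It is generated by $u_i(x)=(x+i-1)/2$, $\lambda_i=2^{-H}$ and $g_i=\cos(2\pi u_i)$, $i=1,2$. Its dimension is $2-H$.

In the first example we distort the time axis. Let $\zeta$ be smooth, supported in $(0,1)$ and equal to 1 on $[1/3,2/3]$. Take an integer $N\asymp n^{1/(2s\alpha+1)}$ and put $d=N^{-s}$. For $\xi\in\{0,1\}^N$ let
$$\tau_\xi(x)=x+d\sum_{j=1}^N\xi_j\,\zeta(Nx-j+1).$$
These maps have bounded $\|\cdot\|_{(s)}$ norm, and $\tau_\xi'\to1$ uniformly. The function $f_\alpha\circ\tau_\xi$ is generated by $(\tau_\xi^{-1}\circ u_i\circ\tau_\xi,\ 2^{-\alpha},\ g_i\circ\tau_\xi)_{i=1,2}$. So it belongs to $\mathcal F$ when $L$ and $n$ are large.

Changing $\xi_j$ changes this function only on $[(j-1)/N,j/N]$, by a function of squared norm $O(d^{2\alpha}/N)$. On the middle third of this block the change is $\pm\{f_\alpha(x+d)-f_\alpha(x)\}$. By (11), its absolute integral over each $I\in\Sigma_{M_0d}$ in that third is $\gtrsim a_Id\asymp d^{1+\alpha}$. There are $\gtrsim1/(Nd)$ such cylinders. By the Cauchy–Schwarz inequality, the squared norm of the change is thus $\asymp d^{2\alpha}/N\asymp1/n$.

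The Kullback–Leibler divergence between two signals in (22) is $n/(2\sigma^2)$ times their squared distance, so it is bounded for neighboring $\xi$. Assouad's lemma (Tsybakov 2009, chapter 2) gives a risk $\gtrsim N/n$. This is the first bound.

In the second example we change the roughness beyond one level. Choose $j$ with $2^j\asymp n^{1/(2s)}$. Put $\lambda=2^{-H}$ and $\tilde\lambda=\lambda\pm2^{-j(s-H)}$, with the sign chosen so that $\tilde\lambda\in[2^{-\beta},2^{-\alpha}]$. Let $\tilde f$ be the series (24) with $c_k=\lambda^k$ for $k\le j$ and $c_k=\lambda^j\tilde\lambda^{k-j}$ for $k>j$. Then
$$\tilde f(x)-\tilde\lambda\tilde f(2x)=\cos2\pi x+(\lambda-\tilde\lambda)\sum_{k=1}^j\lambda^{k-1}\cos(2\pi2^kx).$$
The right side has bounded $\|\cdot\|_{(s)}$ norm, so $\tilde f\in\mathcal F$ for large $L$. Its dimension is $2+\log_2\tilde\lambda$. Hence
$$\|\tilde f-f_H\|\lesssim\lambda^j|\tilde\lambda-\lambda|\asymp n^{-1/2},\qquad|\Delta(\tilde f)-\Delta(f_H)|\asymp r_n(H).$$
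The two laws of $Y$ have bounded divergence, and Le Cam's two-point bound (Tsybakov 2009, chapter 2) finishes the proof. □

The second example also shows that the exponent in (15) is sharp.

For a numerical comparison, take $\alpha=0.4$, $\beta=0.6$, $s=50$ and a function of dimension 1.5. The $L^2$ error of $\hat f$ is $O(n^{-20/41})$, while the minimax rate under the Hölder condition alone is $n^{-2/9}$. The error in its dimension is $O(n^{-0.495})$, against $n^{-1/4}$ for a fractional Brownian motion of the same dimension.

## 7 Discussion

The two rates have different sources. An error $d$ in the horizontal maps can move the function by $d^\alpha$, which produces the effective smoothness $s\alpha$. By (17), such errors are too small to affect the rate for the dimension. That rate is set by the trends $g_i$, which can imitate a change in the multipliers at all scales above $n^{-1/(2s)}$. The second example has known horizontal maps. So under (13), ignorance of the number, positions and shapes of the copies costs only a constant factor in estimating the dimension.

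Wang starts from equally spaced observations $y_i=f(i/n)+\varepsilon_i$ with normal errors. This experiment is equivalent to (22) with $f$ replaced by a step function, and the replacement changes the law of $Y$ by $O(n^{1/2-\alpha})$ in total variation (compare Brown and Low 1996). For $\alpha>1/2$ the rates of Theorem 2 therefore hold in probability in the regression model. For $\alpha\le1/2$ we have not treated the regression model.

Several other questions remain. We do not claim that (13) is the best condition, and we do not know the minimax rate for the dimension when $s$ is small. The rate for the function needs only $s\ge2$, since $\bar f$ already attains it. The estimate uses the constants $\alpha,\beta,s,L$ and searches over large nets, so an adaptive and computable version is still needed. Finally, the proof relies on a finite generating system. We make no claim for Weierstrass functions with noninteger base, such as the one in Wang's first simulation.

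## REFERENCES

Arneodo, A., Bacry, E. and Muzy, J. F. (1994) Solving the inverse fractal problem from wavelet analysis. Europhys. Lett., **25**, 479-484.

Bandt, C. and Graf, S. (1992) Self-similar sets 7. A characterization of self-similar fractals with positive Hausdorff measure. Proc. Amer. Math. Soc., **114**, 995-1001.

Barnsley, M. F. (1986) Fractal functions and interpolation. Constr. Approx., **2**, 303-329.

Barnsley, M. F. and Vince, A. (2013) Fractal continuation. Constr. Approx., **38**, 311-337.

Bedford, T. (1989) The box dimension of self-affine graphs and repellers. Nonlinearity, **2**, 53-71.

Bickel, P. J. (1982) On adaptive estimation. Ann. Statist., **10**, 647-671.

Bowen, R. (1975) Equilibrium States and the Ergodic Theory of Anosov Diffeomorphisms. Berlin: Springer-Verlag.

Brown, L. D. and Low, M. G. (1996) Asymptotic equivalence of nonparametric regression and white noise. Ann. Statist., **24**, 2384-2398.

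Donoho, D. L., Johnstone, I. M., Kerkyacharian, G. and Picard, D. (1995) Wavelet shrinkage: Asymptopia? (with discussion). J. Roy. Statist. Soc. B, **57**, 301-369.

Elekes, M., Keleti, T. and Máthé, A. (2010) Self-similar and self-affine sets: measure of the intersection of two copies. Ergodic Theory Dynam. Systems, **30**, 399-440.

Feng, D.-J. and Wang, Y. (2009) On the structures of generating iterated function systems of Cantor sets. Adv. Math., **222**, 1964-1981.

Ghazel, M., Freeman, G. H. and Vrscay, E. R. (2003) Fractal image denoising. IEEE Trans. Image Process., **12**, 1560-1578.

Gloter, A. and Hoffmann, M. (2007) Estimation of the Hurst parameter from discrete noisy data. Ann. Statist., **35**, 1947-1974.

Gloter, A. and Hoffmann, M. (2010) Nonparametric reconstruction of a multifractal function from noisy data. Probab. Theory Related Fields, **146**, 155-187.

Kolmogorov, A. N. and Tikhomirov, V. M. (1961) $\epsilon$-entropy and $\epsilon$-capacity of sets in functional spaces. Amer. Math. Soc. Transl. (2), **17**, 277-364.

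Mazel, D. S. and Hayes, M. H. (1992) Using iterated function systems to model discrete sequences. IEEE Trans. Signal Process., **40**, 1724-1734.

Parry, W. and Pollicott, M. (1990) Zeta Functions and the Periodic Orbit Structure of Hyperbolic Dynamics. Astérisque, **187-188**.

Ren, H. and Shen, W. (2021) A dichotomy for the Weierstrass-type functions. Invent. Math., **226**, 1057-1100.

Ruelle, D. (1978) Thermodynamic Formalism. Reading: Addison-Wesley.

Ruelle, D. (1982) Repellers for real analytic maps. Ergodic Theory Dynam. Systems, **2**, 99-107.

Szymanski, G. (2024) Optimal estimation of the rough Hurst parameter in additive noise. Stochastic Process. Appl., **170**, 104302.

Tricot, C. (1995) Curves and Fractal Dimension. New York: Springer-Verlag.

Tsybakov, A. B. (2009) Introduction to Nonparametric Estimation. New York: Springer.

Wang, Y. (1997) Fractal function estimation via wavelet shrinkage. J. Roy. Statist. Soc. B, **59**, 603-613.
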